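# Triple Differences When Groups Cannot Be Pooled

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ortiz-Villavicencio and Sant'Anna (2025) show that triple differences (DDD) estimators should not pool adoption cohorts. But a cohort is itself a pool of states, counties or countries. We ask what can be learned when DDD parallel trends holds for these groups, each with its own covariate-specific trend. Cohort-level estimators are then generally inconsistent. We derive the minimax risk, up to constants, as a function of the number and size of the groups, for every degree of smoothness. With heterogeneous effects, treated groups must be large, whereas comparison groups can have two units. With $d$ covariates and trends of smoothness $\beta$, root-$n$ estimation requires groups of size at least of order $n^{d/(2\beta)}$. With bounded groups and $d\ge2$, derivatives beyond the first do not improve the rate. Even a constant effect can then be estimated only at rate $n^{-1/(d+2)}$, or $n^{-2/(d+4)}$ when propensity scores are also smooth.

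**JEL:** C14; C21; C23.
**Keywords:** Triple Differences; Aggregation; Incidental Parameters; Minimax Rates; Double Robustness.

## 1 Introduction

In a DDD design, a unit is treated when its group has enabled a policy and the unit is eligible for it. The design is attractive because every group may follow its own trend. Ortiz-Villavicencio and Sant'Anna (2025), henceforth OS, show that this freedom makes it invalid to pool not-yet-treated cohorts. Eligible and ineligible units are spread differently over cohorts, so cohort trends fail to cancel. They therefore use one comparison cohort at a time, and obtain doubly robust, root-$n$ consistent estimators.

The same argument applies one level down. In the crop application of OS, the never-enabling cohort contains most of the countries in a sample of more than 120, and the original study gives each country its own time effects. If parallel trends is believed at that level, forming a cohort is already an invalid pooling step. Nor can group identity be added to the covariates: it determines the cohort, so overlap would fail. Difference-in-differences (DiD) has no such problem, because a conditional trend shared by all groups is shared by every pool of them.

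Without covariates, the remedy is to difference within groups. With covariates, every group brings an unknown function. This article determines what it costs to remove these functions.

Theorem 4.1 gives the exact order of the minimax risk and an estimator that attains it. The two sides of the design behave differently. Enabling groups of size $m_1$ leave an error of order $m_1^{-\beta/d}$, however many of them there are. On the comparison side, number substitutes for size: in the leading case, $J_0$ groups of size $m_0$ contribute $(J_0m_0^{\beta+1})^{-1/(d+2)}$.

Theorem 4.2 asks whether double robustness can restore root-$n$ estimation in small groups. It cannot, even when the effect is constant and all trends and propensity scores are polynomials. We again find the exact rate.

**Related literature:** Olden and Møen (2022) and Strezhnev (2023) study DDD without covariates. OS, Leventer (2025), Hsieh (2026) and Liu (2026) adjust for covariates within cohort-by-eligibility cells. Austin et al. (2026) contrast state-level and cohort-level parallel trends in DiD. We know of no earlier risk bounds for DDD with many group-specific trend functions.

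Our problem is an infinite-dimensional version of that of Neyman and Scott (1948). Chamberlain (1992) and Graham and Powell (2012) treat finitely many group-specific coefficients. Zeng et al. (2024) find a related contrast between heterogeneous and homogeneous effects with many discrete strata.

We borrow several tools. The conditional risk criterion follows Armstrong and Kolesár (2021). Keeping only unusually close matches follows Robins et al. (2008) and Gao and Han (2020). The closest technical work is Aronow and Lopatto (2026), on variance estimation. From them we take the polynomial correction of a close pair. Our Lemma A.4 and the priors built on it follow their use of cardinal polynomials, including three-point ones, and of signed moment corrections. Hou and Li (2026) obtain related bounds for conditional treatment effects.

These last two papers concern one population, and their rough-design bounds leave a diverging gap at higher smoothness. We do not close those gaps. We study many populations, each with its own nuisance functions, and obtain bounds that match up to constants.

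**Organization of the paper:** Section 2 sets up the model and Section 3 draws the practical lessons. Section 4 states the main results, and Section 5 concludes. The Appendix contains all proofs.

## 2 Framework

Group $j$ enables treatment in period $S_j$. Unit $i$ belongs to group $j(i)$ and has eligibility $Q_i\in\{0,1\}$ and covariates $X_i\in[0,1]^d$. Its potential outcomes are $Y_{i,t}(g)$ if first treated in period $g$, and $Y_{i,t}(\infty)$ if never treated.

Fix $t\ge g$. There are $J_1$ *enabling* groups, with $S_j=g$, and $J_0$ *comparison* groups, with $S_j>t$. Let $D_i=Q_i1\{S_{j(i)}=g\}$ and $\Delta Y_i=Y_{i,t}-Y_{i,g-1}$. The data are $(j(i),Q_i,X_i,\Delta Y_i)$, and $\mathbf X$ collects all covariates.

For $\sigma>0$, let $\|u\|_\sigma$ be the Hölder norm that controls the derivatives of order at most $\lceil\sigma\rceil-1$, and the $(\sigma-\lceil\sigma\rceil+1)$-Hölder constants of the highest ones. Let $\|u\|_0$ be the supremum norm, and write $\mathcal H^\sigma$ for the unit ball.

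### 2.1 Parameters of interest

Let $\tau_i=\mathbb E[Y_{i,t}(g)-Y_{i,t}(\infty)\mid\mathbf X]$, with $|\tau_i|\le1$. The target is the $ATT(g,t)$ of the treated units in the sample,
$$\theta=\sum_iD_i\tau_i\Big/\sum_iD_i .$$
We call effects *homogeneous across groups* if $\tau_i=\tau(X_i)$ for one function $\tau\in\mathcal H^\gamma$, with $\gamma$ as below.

### 2.2 Identification assumptions

Fix $\beta,\gamma>0$ and $C_0\ge1$.

**Assumption GO (Group Sizes and Overlap).** In each enabling group, the numbers of eligible and of ineligible units are nonrandom and lie in $[m_1,C_0m_1]$. The same holds for comparison groups with $m_0$. Here $m_0,m_1$ are positive integers, and are at least $\lceil\beta\rceil$ if $d=1$ and $\beta\ge2$. The $X_i$ are independent, with possibly different densities taking values in $[1/C_0,C_0]$.

**Assumption NA (No Anticipation).** For treated units, $\mathbb E[Y_{i,g-1}(g)-Y_{i,g-1}(\infty)\mid\mathbf X]=0$.

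**Assumption G-CPT (Group-Level Conditional Parallel Trends).** For some $a_j\in\mathcal H^\beta$ and $b\in\mathcal H^\gamma$,
$$\mathbb E[Y_{i,t}(\infty)-Y_{i,g-1}(\infty)\mid\mathbf X]=a_{j(i)}(X_i)+Q_i\,b(X_i).$$

**Assumption V (Variances).** Given $\mathbf X$, the $\Delta Y_i$ are independent, with variances at most one.

Apart from smoothness, G-CPT is the DDD parallel trends condition of OS with groups in place of cohorts. It says that the eligibility gap $b$ is common to all groups. Group-wide shocks are part of $a_j$. Together, the assumptions give
$$\mathbb E[\Delta Y_i\mid\mathbf X]=a_{j(i)}(X_i)+Q_i\,b(X_i)+D_i\tau_i. \tag{2.1}$$

Write $n_1=J_1m_1$ and $n_0=J_0m_0$. Constants in $\lesssim$ and $\asymp$ depend only on $(d,\beta,\gamma,C_0)$, except in Section 4.3 and its proofs, where they depend on $(d,\alpha,\beta,m)$.

## 3 Implications for Empirical Practices

### 3.1 DDD setups with several groups per cohort

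Consider a population of units, and let $U$ denote a unit's group. Let $ATT_{\mathrm{dr},g_c}(g,t)$ be the doubly robust estimand of OS with comparison cohort $g_c>t$.

**Proposition 3.1.** *Suppose there is no anticipation, the cohort-by-eligibility cells satisfy strong overlap, and $\mathbb E[\Delta Y(\infty)\mid U,Q,X]=a_U(X)+Qb(X)$. Then*
$$ATT_{\mathrm{dr},g_c}(g,t)-ATT(g,t)=\mathbb E[B_g(X)-B_{g_c}(X)\mid S=g,Q=1],$$
*where*
$$B_{g'}(x)=\frac{\operatorname{Cov}(a_U(x),Q\mid S=g',X=x)}{\operatorname{Var}(Q\mid S=g',X=x)}.$$

The bias can arise even when all groups have the same eligible share and the same average trend. Let $X$ be uniform on $[0,1]$, and let each cohort contain two equally large groups, labelled $U=\pm1$, with
$$\mathbb P(Q=1\mid U,X)=\tfrac12+\tfrac U2\big(X-\tfrac12\big).$$
Take $b=0$, $a_U(x)=U(x-\frac12)$ in the enabling cohort, and $a_U=0$ in the comparison cohort. Then $B_g(x)=2(x-\frac12)^2$, and the bias is $1/6$.

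This does not contradict OS, who impose parallel trends on cohorts. It shows that the group-level assumption does not imply theirs.

### 3.2 DDD setups with small groups

For $d\ge2$, $\beta\ge1$ and $\gamma\ge d/2$, Theorem 4.1 shows that the best attainable error is the sum of three terms.

| Source of error | Order |
|---|---|
| Sampling noise | $n_1^{-1/2}+n_0^{-1/2}$ |
| Trends of enabling groups | $m_1^{-\beta/d}$ |
| Trends of comparison groups | $(J_0m_0^{\beta+1})^{-1/(d+2)}$ |

The asymmetry has a simple cause. Every treated unit enters the target, so none can be discarded for lack of a good match. Comparison groups serve only to estimate the common gap $b$, so we may keep their best matches and discard the rest. Within-group contrasts from all not-yet-treated cohorts can then be combined.

## 4 The econometrics of DDD designs with many groups

### 4.1 Estimation

The estimator has three steps and is linear in the outcomes.

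1. In each enabling group, interpolate the $\Delta Y$ of ineligible units by local polynomials, with the weights of Lemma A.1. Call the result $\widehat a_j$.
2. Divide each comparison group into about $m_0$ covariate cells. In each cell, keep at most one contrast between an eligible unit and a few ineligible ones. Keep it only if the covariates guarantee that the trend cancels up to $O(\delta)$, as in Lemma A.2.
3. Interpolate the retained contrasts from all comparison groups together, again by Lemma A.1. Call the result $\widehat b$.

Then set
$$\widehat\theta=\sum_iD_i\big(\Delta Y_i-\widehat a_{j(i)}(X_i)-\widehat b(X_i)\big)\Big/\sum_iD_i. \tag{4.1}$$

### 4.2 Minimax theory for ATT(g,t)

Define the minimax risk $\mathcal R$ by
$$\mathcal R^2=\inf_{\widetilde\theta}\ \mathbb E\Big[\sup\ \mathbb E\big[(\widetilde\theta-\theta)^2\mid\mathbf X\big]\Big].$$
The supremum is over trends, gaps, effects and outcome laws that satisfy Section 2. Define $\mathcal R_{\rm hom}$ in the same way, with effects homogeneous across groups.

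Let $\kappa=\max\{2,d/\gamma\}$ and $\nu=d/(\beta\wedge1)$. Let $\ell=\lfloor\beta\rfloor-1$ if $d=1$ and $\beta\ge2$, and $\ell=0$ otherwise. Put
$$\rho(n,m)=n^{-1/\kappa}+\Big[n\,m^{\beta\vee1}\log^\ell\!\big(e+nm^{-\kappa\beta/d}\big)\Big]^{-1/(\kappa+\nu)}. \tag{4.2}$$

**Theorem 4.1 (Exact Minimax Rate).** *Let Assumptions GO, NA, G-CPT and V hold. The following bounds hold uniformly over the numbers and sizes of groups, and for every admissible choice of covariate densities, known or not.*

*(a) We have*
$$\mathcal R\asymp n_1^{-1/2}+m_1^{-\beta/d}+\rho(n_0,m_0),$$
*and (4.1) with $\delta=\rho(n_0,m_0)$ attains this rate.*

*(b) We have*
$$\rho(n_0,m_0)\lesssim\mathcal R_{\rm hom}\lesssim\rho(n_0,m_0)+\rho(n_1,m_1).$$

**Corollary 4.1.** *Let $n_0\asymp n_1\asymp n\to\infty$ and $m_0\asymp m_1\asymp m$.*

*(a) With or without homogeneity, the minimax risk is of order $n^{-1/2}$ if and only if $\gamma\ge d/2$ and $m\gtrsim n^{d/(2\beta)}$.*

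*(b) If $m$ is bounded, then $\mathcal R\asymp1$. If also $d\ge2$ and $\gamma\ge d/2$, then $\mathcal R_{\rm hom}\asymp n^{-1/(d+2)}$ for every $\beta\ge1$.*

**Remark 4.1.** Among very many small groups, some contain a tight cluster of units on which higher-order differences cancel a smooth trend very accurately. With one covariate, such clusters yield the logarithmic gain in (4.2). With two or more, they are too rare to improve the rate.

### 4.3 Minimax theory with smooth propensity scores

The criterion above lets trends be related arbitrarily to a group's realized covariates, as fixed effects are. It therefore gives no role to the propensity score. We now sample units at random within groups, use the ordinary unconditional risk, and take the gap and the effect to be constant. Fix $m\ge2$ and $\alpha\ge0$.

**Assumption RS (Random Sampling within Groups).** There are $J$ enabling and $J$ comparison groups, all independent, with $m$ units each. Each group draws a type $(f,e,a)$ from an unknown law, which may differ between the two sides. Types satisfy
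$$\tfrac12\le f\le2,\qquad \tfrac14\le e\le\tfrac34,\qquad e\in\mathcal H^\alpha,\qquad a\in\mathcal H^\beta.$$
Given the type, units are i.i.d., $X$ has density $f$, and $\mathbb P(Q=1\mid X)=e(X)$. Given also $(X,Q)$, the outcome $\Delta Y$ has mean $a(X)+bQ+\tau D$ and variance at most one. The constants $b$ and $\tau$ lie in $[-1,1]$.

**Theorem 4.2 (The Limit of Double Robustness).** *Let Assumption RS hold, let $d\ge2$, and put $s=(\alpha\wedge1)+(\beta\wedge1)$. Then*
$$\inf_{\widetilde\tau}\ \sup\ \big(\mathbb E(\widetilde\tau-\tau)^2\big)^{1/2}\asymp J^{-s/(2s+d)}.$$
*If $\alpha,\beta\ge1$, the rate is $J^{-2/(d+4)}$, and it remains so when every $e$ and $a$ is known to be a polynomial of degree at most $m-1$.*

*For $d=1$ and $J\ge2$, the upper bound holds, and the lower bound holds after division by $(\log J)^{m-2}$.*

**Remark 4.2.** For $\alpha=0$ and $\beta\ge1$, this is the rate in Corollary 4.1(b). The saturation at one derivative is therefore not an artifact of conditioning on covariates. With four covariates, as in the simulations of OS, a smooth propensity score improves the rate from $J^{-1/6}$ to $J^{-1/4}$.

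## 5 Concluding remarks

The level at which DDD parallel trends is assumed determines both the estimator and the attainable precision. At the group level, root-$n$ accuracy requires groups whose size grows polynomially with the sample.

Our lower bounds need trends whose dependence on covariates varies across groups. They do not apply if groups differ only by intercepts. Theorem 4.2 also uses the absence of smoothness restrictions on $f$. We have not treated unknown smoothness, or Assumption RS with growing $m$, and we report no finite-sample evidence.

# Supplemental Appendix

## A Proofs of Main Results

Four lemmas come first. Define
$$F(z)=z^\nu\log^\ell(e/z)\quad(0<z\le1),\qquad F(z)=1\quad(z>1).$$
Lemmas A.2 and A.3 show that $F(\delta m^{\beta/d})$ is the order of the fraction of units whose trend can be removed to accuracy $\delta$. The rate $\rho=\rho(n,m)\le2$ satisfies
$$nF(\rho m^{\beta/d})\asymp\rho^{-\kappa}. \tag{A.1}$$

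To check this, put $A=nm^{-\kappa\beta/d}$ and $z=\rho m^{\beta/d}$. Then $Az^\kappa=n\rho^\kappa$ and, since $\nu\beta/d=\beta\vee1$,
$$z=A^{-1/\kappa}+[A\log^\ell(e+A)]^{-1/(\kappa+\nu)}.$$
Up to constants, the first term dominates for $A\le1$ and the second for $A>1$. In both cases $Az^\kappa F(z)\asymp1$.

For $\sigma>0$, let $K_\sigma$ be the dimension of the space of polynomials of degree less than $\sigma$. Fix $K_\sigma$ disjoint small cubes around the points of a unisolvent set in $(0,1)^d$. Take them so small that any choice of one point from each has uniformly bounded Lagrange polynomials. By rescaling, every cube has such *marked subcubes*. On a cube of side $r$, Taylor's theorem shows that the resulting interpolant $P$ of $u\in\mathcal H^\sigma$ satisfies
$$|u-P|\lesssim r^\sigma,\qquad\text{and}\qquad|\nabla(u-P)|\lesssim r^{\sigma-1}\ \text{ if }\sigma>1. \tag{A.2}$$

Given a finite set $\Xi$ and $x\notin\Xi$, take the smallest dyadic cube containing $x$ whose marked subcubes all meet $\Xi$. Let $R(x)$ be its side. Choose one point of $\Xi$ from each marked subcube by a fixed rule, and let $w_\xi(x)$ be the Lagrange weights at $x$. All other weights are zero. If there is no such cube, set $R(x)=2$ and all weights to zero.

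**Lemma A.1 (Interpolation).** *Suppose $\mathbb P(\Xi\cap B=\emptyset)\le e^{-N|B|}$ for all cubes $B\subset[0,1]^d$. Let $X'_1,\dots,X'_M$ be independent of each other and of $\Xi$, with densities at most $C_0$. Put $W_\xi=M^{-1}\sum_iw_\xi(X'_i)$. Then $\sum_\xi|W_\xi|\lesssim1$, and*
$$\mathbb E\sup_{u\in\mathcal H^\sigma}\Big|\sum_\xi W_\xi u(\xi)-\frac1M\sum_iu(X_i')\Big|^2\lesssim N^{-2\sigma/d},\qquad \mathbb E\sum_\xi W_\xi^2\lesssim\frac1N+\frac1M .$$

*Proof.* The first bound follows from the bounded Lagrange weights. For dyadic $r\le1$, we have $\mathbb P(R(x)>r)\le K_\sigma e^{-cNr^d}$. Hence $\mathbb ER(x)^p\lesssim N^{-p/d}$ for each fixed $p>0$, and (A.2) gives the second bound.

The sum $\sum_\xi w_\xi(x)w_\xi(x')$ is bounded. It vanishes unless the two dyadic cubes are nested, which forces $|x-x'|_\infty\le R(x)\vee R(x')$. Its mean at two distinct evaluation points is thus $O(\sup_x\mathbb ER(x)^d)=O(1/N)$. The diagonal terms contribute $O(1/M)$. ∎

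**Lemma A.2 (Within-Group Contrasts).** *Consider $J$ groups with covariates as in Assumption GO, each with at least $m$ ineligible and $m/3$ eligible units. Let $m\ge\lceil\beta\rceil$ if $\ell>0$. For any $\delta>0$, one can select from the covariates alone some eligible units $i$ and contrasts*
$$Z_i=\Delta Y_i-\sum_l\lambda_{il}\Delta Y_l,$$
*where $l$ ranges over ineligible units of the same group, such that:*

*(i) different contrasts use disjoint units, and $\sum_l|\lambda_{il}|\lesssim1$;*

*(ii) $|a(X_i)-\sum_l\lambda_{il}a(X_l)|\lesssim\delta$ for all $a\in\mathcal H^\beta$;*

*(iii) the set $\Xi$ of selected $X_i$ satisfies $\mathbb P(\Xi\cap B=\emptyset)\le\exp\{-cJmF(\delta m^{\beta/d})|B|\}$ for all cubes $B\subset[0,1]^d$.*

*Proof.* Put $z=1\wedge\delta m^{\beta/d}$. In each group, partition $[0,1]^d$ into cells of side $r=1/\lceil m^{1/d}\rceil$. Call a cell *stocked* if it contains an eligible unit and $K$ ineligible ones, where $K\le m$ is a bounded integer specified below. Each cell is stocked with probability at least $c$.

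In a stocked cell, take the first eligible unit by index, located at $x$, and the first $K$ ineligible units, located at $x_1,\dots,x_K$. Given all cell memberships, these points are independent, with densities of order $r^{-d}$ on the cell. For every $x$, we exhibit an event of conditional probability at least $cF(z)$ on which bounded weights give error $O(zr^\beta)=O(\delta)$. We retain the contrast on that event.

*Case 1: $\beta\le1$.* Take $K=1$, require $|x_1-x|\le z^{1/\beta}r$, and use $a(x_1)$.

*Case 2: $\beta>1$ and $\ell=0$.* Take $K=K_\beta+1$. Require that $|x_1-x|\le zr$, and that the other points occupy the marked subcubes. This has probability at least $cz^d$. With $P$ the interpolant at those other points, use $a(x_1)+P(x)-P(x_1)$. By (A.2), the error is $O(zr^\beta)$. If $m\le K_\beta$, then $r\asymp1$, and we take $K=1$ and use $a(x_1)$ alone.

*Case 3: $d=1$ and $\beta\ge2$.* Put $p=\lfloor\beta\rfloor$, $K=\lceil\beta\rceil$ and $L=p^2+\lceil\log_4(1/z)\rceil$. Consider integers $k_1>\dots>k_p\ge1$ with sum $L$, and set $k_{p+1}=0$. Require that all $x_l$ lie on the side of $x$ with more room, and that for some such pattern
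$$h_l:=|x_l-x|\in4^{-k_l}[r/4,r/2],\qquad l\le K.$$
There are at least $cL^{p-1}$ patterns. They define disjoint events, each of probability at least $c4^{-L}$, so the total is at least $cF(z)$.

Use Lagrange extrapolation from $x_1,\dots,x_K$. Consecutive distances have ratio at least two, so the weights are bounded. The divided difference $a[x,x_1,\dots,x_K]$ is $O(h_K^{\beta-K})$. The error is therefore $O(h_1\cdots h_K\,h_K^{\beta-K})=O(4^{-L}r^\beta)$.

This proves (i) and (ii). For (iii), conditional independence across cells gives
$$\mathbb P(\Xi\cap B=\emptyset)\le\mathbb E\prod_{j,C}\Big(1-cF(z)r^{-d}|B\cap C|\,1\{C\text{ is stocked in group }j\}\Big).$$
Occupancy counts of independent, not necessarily identical, balls are negatively associated (Dubhashi and Ranjan, 1998). In particular, for nonnegative decreasing functions of disjoint sets of counts, the mean of the product is at most the product of the means. This gives (iii). ∎

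**Lemma A.3 (Cardinal Functions).** *Consider a group of at most $2C_0m$ units with covariates as in Assumption GO. Almost surely, there are smooth functions $\phi_i$, depending on these covariates, with $\phi_i(X_l)=1\{l=i\}$. No point lies in more than $\lfloor\beta\rfloor+1$ of their supports, and for every $\delta>0$,*
$$\mathbb P(\|\phi_i\|_\beta>1/\delta)\lesssim F(\delta m^{\beta/d}).$$

*Proof.* Put $r=m^{-1/d}$ and $p=\lfloor\beta\rfloor$. Among the points $(X_l-X_i)/r$, $l\ne i$, in the open unit ball, list the nearest ones in order as $\xi_1,\dots,\xi_k$, stopping at $k=p+1$ if there are more. Let $R=|\xi_{p+1}|$ if $k=p+1$, and $R=1$ otherwise. Put $q=k\wedge p$ and $u_l=\xi_l/R$.

*Step 1: construction.* The polynomial
$$P(u)=\prod_{l\le q}\big(1-\langle u,u_l\rangle/|u_l|^2\big)$$
equals one at the origin and zero at $u_1,\dots,u_q$. Its coefficients are $O(1/W)$, where $W=\prod_{l\le q}|u_l|$.

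If $d\ge2$ and $q\ge2$, we can do better. Let $\vartheta$ be the angle between $u_1$ and $u_2$. Let $\zeta$ be the point closest to the origin on the line through them. Then
$$|\zeta|=\frac{|u_1||u_2|\sin\vartheta}{|u_1-u_2|}\ge\tfrac12|u_1|\sin\vartheta.$$
When $\sin\vartheta>|u_2|$, replace the first two factors of $P$ by $1-\langle u,\zeta\rangle/|\zeta|^2$, which vanishes at both points. We may thus take
$$W=|u_1|\,\max\{|u_2|,\sin\vartheta\}\,|u_3|\cdots|u_q|.$$

Fix a smooth $\psi$ supported in $\{|u|\le1/3\}$ with $\psi(0)=1$. Set $\phi_i(x)=(P\psi)\big((x-X_i)/(rR)\big)$. It has the required values, and
$$\|\phi_i\|_\beta\lesssim(rR)^{-\beta}/W.$$
If several supports share a point, take the one with the largest $R$. The other centers lie within $2rR/3$ of its center, so there are at most $p$ of them.

*Step 2: a volume bound.* For $1\le q\le p$, we claim
$$\operatorname{Leb}\{|u_1|\le\dots\le|u_q|\le1:\ W<y\}\lesssim F(y). \tag{A.3}$$
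Here $\nu=d$, and we may assume $y\le1$. The case $q=1$ is immediate. For $d=1$, the volume is $O(y\log^{q-1}(e/y))$, and $q-1\le\ell$.

For $d,q\ge2$, write $h=|u_2|$. Integrating over $u_1$ gives at most $Cy^d(\max\{h,\sin\vartheta\}|u_3|\cdots|u_q|)^{-d}$, averaged over the direction of $u_1$. Now
$$\int_0^\pi\max\{h,\sin\vartheta\}^{-d}\sin^{d-2}\vartheta\,d\vartheta\lesssim1/h,$$
and each of $u_3,\dots,u_q$ contributes $O(\log(e/h))$. The volume is therefore at most
$$Cy^d\int_0^1h^{d-2}\log^{q-2}(e/h)\,dh\lesssim y^d.$$

*Step 3: the tail.* It suffices to show $\mathbb P(R^\beta W<z)\lesssim F(z)$ for $z\le1$. Given $X_i$, there are $O(m^k)$ ordered choices of $k$ other units, each with rescaled joint density $O(m^{-k})$. So probabilities for $(\xi_1,\dots,\xi_k)$ are at most a constant times Lebesgue measure.

If $p=0$, then $W=1$ and the probability is $O(z^{d/\beta})$. Let $p\ge1$. The event is empty for $k=0$, and (A.3) covers $1\le k\le p$. The case $k=p+1$ contributes at most a constant times
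$$\int_0^1R^{d(p+1)-1}F(z/R^\beta)\,dR\le F(z)\int_0^1R^{d(p+1-\beta)-1}dR\lesssim F(z),$$
because $p+1>\beta$. ∎

The last lemma is needed only for Theorem 4.2. There, trends cannot depend on the sampled covariates, so we need cardinal functions that factor over units. For $x=(x_1,\dots,x_m)$, with all arguments in $[0,1]^d$, define the *cost* of $\Phi(x;v,v')$ as the infimum of $\sum_n|c_n|$ over countable representations
$$\Phi=\sum_nc_n\prod_{l=1}^mg_{nl}(x_l)\,A_n(v)B_n(v'),\qquad |g_{nl}|\le1,\quad A_n\in\mathcal H^\alpha,\quad B_n\in\mathcal H^\beta. \tag{A.4}$$
Cost is subadditive, and submultiplicative up to a constant.

**Lemma A.4.** *Let $d\ge2$ and $L\ge1$. There are functions $\Phi_i$ and $w_i(x)\in[0,1]$, equivariant under permutations of the units, such that*
$$\Phi_i(x;x_l,x_{l'})=w_i(x)1\{l=l'=i\},\qquad\operatorname{cost}(\Phi_i)\lesssim2^{sL},\qquad\operatorname{Leb}\{w_i<1\}\lesssim2^{-dL}.$$
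*If $\alpha,\beta\ge1$, the $A_n$ and $B_n$ can be taken to be polynomials of degree at most $m-1$. For $d=1$, both bounds hold with an extra factor $L^{m-2}$.*

*Proof.* It suffices to construct $\Phi_1$. We then average over permutations of $x_2,\dots,x_m$ and relabel.

Choose a smooth $\omega$, equal to one on $[-1,1]^d$ and supported in $[-2,2]^d$, with $\chi(u):=\omega(u)-\omega(2u)\ge0$. For a vector $k=(k_2,\dots,k_m)$ of nonnegative integers, put
$$u_l=2^{k_l}(x_l-x_1),\qquad\chi_k=\prod_l\chi(u_l),\qquad|k|=\sum_lk_l.$$
Then $\sum_k\chi_k=1$ almost everywhere, and the support of $\chi_k$ has measure $O(2^{-d|k|})$. Let $k^*$ and $k'$ be the largest and second largest entries of $k$, with $k'=0$ if $m=2$.

A smooth function $H(u_2,\dots,u_m)$ supported in $[-2,2]^{d(m-1)}$ has cost $O(\|H\|_{C^{d(m-1)+1}})$, uniformly in $k$. To see this, expand it in a Fourier series in the variables $x_l-x_1\in[-\pi,\pi]^d$. Each exponential factors over units, and the absolute coefficients form a Riemann sum of $|\widehat H|$ with mesh at most one.

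*First construction.* For $\sigma\in\{\alpha,\beta\}$, let
$$\varphi^\sigma(v)=\begin{cases}\omega\big(2^{k^*+3}(v-x_1)\big),&\sigma<1,\\[2pt] \prod_{l\ge2}\big(1-2^{k_l}\langle v-x_1,u_l\rangle/|u_l|^2\big),&\sigma\ge1.\end{cases}$$
On the support of $\chi_k$, this equals one at $x_1$ and zero at the other $x_l$. By Fourier expansion, the first form has cost $O(2^{\sigma k^*})$. Expanding the product in the second form shows that
$$\Psi_k=\chi_k\,\varphi^\alpha(v)\,\varphi^\beta(v')$$
has cost $O(2^{s|k|})$. For $d=1$, take $\Phi_1=\sum_{|k|\le L}\Psi_k$. There are $O((1+h)^{m-2})$ vectors with $|k|=h$, which gives both bounds.

*Second construction, for $d\ge2$ and $m\ge3$.* Let $l\ne l'$ carry the entries $k^*$ and $k'$. Write $\det$ for the determinant in the first two coordinates, and put $\Delta=\det(u_l,u_{l'})$. In each polynomial $\varphi^\sigma$, replace the factors $l$ and $l'$ by
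$$1+2^{k^*}\det\big(v-x_1,\ 2^{k'-k^*}u_l-u_{l'}\big)/\Delta,$$
which vanishes at both $x_l$ and $x_{l'}$.

Multiply $\chi_k$ by a fixed smooth $[0,1]$-valued function of $\Delta/\vartheta$ that is zero for $|\Delta|\le\vartheta$ and one for $|\Delta|\ge2\vartheta$. The resulting $\Psi'_k$ has cost $O(2^{s(|k|-k')}\vartheta^{-C_1})$ for a constant $C_1$. The cutoff alters $\chi_k$ on a set of measure $O(2^{-d|k|}\vartheta^{1/2})$. Indeed, $|\Delta|\le2\vartheta$ forces either $|u_{l,1}|\le\vartheta^{1/2}$, or $u_{l',2}$ into an interval of length $4\vartheta^{1/2}$.

Take $\vartheta=2^{-sk'/(2C_1)}$. For some constant $\epsilon\in(0,1/4]$, the cost is then $O(2^{s(|k|-k'/2)})$, and the altered set has measure $O(2^{-d|k|-2d\epsilon k'})$.

*Combination.* For $d\ge2$, set
$$\Phi_1=\sum_{|k|\le L-\epsilon k'}\Psi_k+\sum_{L-\epsilon k'<|k|\le L+\epsilon k'}\Psi'_k,\qquad w_1(x)=\Phi_1(x;x_1,x_1).$$
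The second sum is empty if $m=2$. At most $C(1+k')^m$ vectors share given values of $k'$ and $|k|$. Summing geometric series in $|k|$ gives
$$\operatorname{cost}(\Phi_1)\lesssim2^{sL}\sum_{k'}(1+k')^m\big(2^{-s\epsilon k'}+2^{-sk'/4}\big)\lesssim2^{sL},$$
$$\operatorname{Leb}\{w_1<1\}\lesssim2^{-dL}\sum_{k'}(1+k')^m\,2^{-d\epsilon k'}\lesssim2^{-dL}.\qquad∎$$

### Proof of Proposition 3.1

By iterated expectations, the doubly robust estimand equals the regression adjustment estimand. The latter averages, over treated covariates, the difference between the two cohorts in
$$\mathbb E[\Delta Y\mid S,Q=1,X=x]-\mathbb E[\Delta Y\mid S,Q=0,X=x].$$
Since $Q$ is binary, this contrast is $B_S(x)+b(x)$, plus the conditional effect on the treated when $S=g$. The term $b(x)$ cancels. ∎

### Proof of Theorem 4.1

Write $\rho=\rho(n_0,m_0)$.

*Step 1: upper bound in (a).* The treated average of $\Delta Y_i$ has conditional variance $O(1/n_1)$.

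In each enabling group, apply Lemma A.1 with $\sigma=\beta$, with $\Xi$ the ineligible covariates, and with $N\asymp M\asymp m_1$. The group's treated average of $\widehat a_j$ has expected worst-case squared bias $O(m_1^{-2\beta/d})$ and expected variance $O(1/m_1)$. Averaging over groups preserves the first bound and reduces the second to $O(1/n_1)$.

In the comparison groups, apply Lemma A.2 with $\delta=\rho$. Given $\mathbf X$, the contrasts are independent, with bounded variances and means $b(X_i)+O(\rho)$. By (A.1), Lemma A.1 applies with $\sigma=\gamma$ and $N\asymp\rho^{-\kappa}$. The treated average of $\widehat b$ therefore has expected worst-case squared error at most a constant times
$$\rho^2+\rho^{2\kappa\gamma/d}+\rho^\kappa+n_1^{-1}\lesssim\rho^2+n_1^{-1}.$$
Combining the three terms through (2.1) gives the bound.

*Step 2: upper bound in (b).* The case $n_1=1$ is trivial. Otherwise, split the treated units into two sets, each with at least $m_1/3$ units in each of at least $J_1/3$ groups. Split within groups if $m_1\ge2$, and across groups otherwise.

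Contrasts built from one set, with $\delta=\rho(n_1,m_1)$, have means $(b+\tau)(X_i)+O(\delta)$. As in Step 1, they estimate the average of $b+\tau$ over the other set with error $O(\rho(n_1,m_1))$. Exchange the two sets, average with weights proportional to their sizes, and subtract the treated average of $\widehat b$.

*Step 3: a reduction for the lower bounds.* Let the errors be standard normal. We compare the parameter in which all functions and effects vanish with an alternative chosen given $\mathbf X$. Suppose the alternative's vector of means (2.1) has Euclidean norm at most one, and its target is $\theta$. Le Cam's two-point inequality bounds every estimator's worst-case conditional squared error below by $c\theta^2$. The minimax risk is then at least $c\,\mathbb E|\theta|$.

Taking $\tau_i=cn_1^{-1/2}$ and all functions zero gives $\mathcal R\gtrsim n_1^{-1/2}$.

Below, a *bump* on a cube is a rescaled copy of a fixed nonzero smooth $[0,1]$-valued function supported inside the unit cube.

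*Step 4: enabling groups.* Partition $[0,1]^d$ into at least $2C_0m_1$ cubes of side $r\asymp m_1^{-1/d}$. In each enabling group, at least half of the cubes contain no ineligible unit. Let $a_j$ be $cr^\beta$ times the sum of the bumps on these cubes, so that $a_j\in\mathcal H^\beta$. Set $\tau_i=-a_{j(i)}(X_i)$.

All means vanish. The treated covariates are independent of the chosen cubes and have densities bounded below. Hence $\mathbb E|\theta|\gtrsim m_1^{-\beta/d}$.

*Step 5: comparison groups.* Take the functions $\phi_i$ of Lemma A.3. Call an eligible comparison unit *informative* if $\|\phi_i\|_\beta>1/\rho$. By that lemma, (A.1) and Markov's inequality, with probability at least $1/2$ there are at most $C_2\rho^{-\kappa}$ informative units. Work on this event, and use the zero parameter off it.

- If $\kappa=2$, let $b\equiv c\rho$.
- If $\kappa=d/\gamma>2$, partition $[0,1]^d$ into at least $2C_2\rho^{-\kappa}$ cubes with side of order $\rho^{1/\gamma}$. Let $b$ be $c\rho$ times the sum of the bumps on the cubes that contain no informative unit.

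For small $c$, in both cases $b\in\mathcal H^\gamma$, $0\le b\le c\rho$ and $\int b\gtrsim\rho$. Also, the sum of $b(X_i)^2$ over informative units is at most one.

In comparison group $j$, set
$$a_j=-\sum_i b(X_i)\phi_i,$$
summing over its eligible units that are not informative. Each summand has norm at most $c$, and the supports have bounded overlap. So $a_j\in\mathcal H^\beta$ for small $c$. In enabling groups, set $a_j=0$ and $\tau=-b$.

The means (2.1) now vanish except at informative units, where they equal $b(X_i)$. The treated covariates are independent of $b$, so $\mathbb E|\theta|\gtrsim\rho$. These effects are homogeneous across groups, so the bound applies to both $\mathcal R$ and $\mathcal R_{\rm hom}$. ∎

### Proof of Corollary 4.1

Both risks are at least of order $\rho(n,m)\ge n^{-1/\kappa}$, so the root-$n$ rate requires $\kappa=2$. In that case, with $A=nm^{-2\beta/d}$,
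$$\sqrt n\,\rho(n,m)=1+A^{1/2}[A\log^\ell(e+A)]^{-1/(2+\nu)},\qquad \sqrt n\,m^{-\beta/d}=A^{1/2}.$$
Each expression is bounded exactly when $A$ is bounded. This proves (a). Part (b) follows by substitution. ∎

### Proof of Theorem 4.2

*Step 1: upper bound.* Use the first two units of each group. Put
$$I=1\{|X_1-X_2|\le h\},\qquad T=I(Q_1-Q_2)^2,\qquad V=I(Q_1-Q_2)(\Delta Y_1-\Delta Y_2).$$
Let $b'=b$ in comparison groups and $b'=b+\tau$ in enabling groups. Then $\mathbb ET\asymp h^d$, $\operatorname{Var}(V-b'T)\lesssim h^d$, and
$$\mathbb E[V-b'T]=\mathbb E\big[I\,(e(X_1)-e(X_2))(a(X_1)-a(X_2))\big]=O(h^{d+s}).$$

On each side, estimate $b'$ by $\sum V/\sum T$, truncated to $[-2,2]$, with $0/0=0$. By Chebyshev's inequality, the denominator is below half its mean with probability $O(1/(Jh^d))$. The mean squared error is thus $O(h^{2s}+1/(Jh^d))$. Take $h=J^{-1/(2s+d)}$ and subtract the two estimates.

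*Step 2: likelihoods for the lower bound.* Let $b=0$, fix the law of the comparison groups, and let $\Delta Y\in\{-1,1\}$. Let $\Theta$ be the set of $\eta=(f,e,a)$ with
$$\|f-1\|_0\le\tfrac14,\qquad\|e-\tfrac12\|_\alpha\le\tfrac14,\qquad\|a\|_\beta\le\tfrac14.$$
For now, $f$ need not integrate to one. Write $\eta_*=(1,\frac12,0)$.

In an enabling group, a unit's $(Q,\Delta Y)$ has conditional probabilities
$$p_\tau(q,y;e,a)=\tfrac12\,e^q(1-e)^{1-q}\big(1+y(a+\tau q)\big).$$
Checking $q=0$ and $q=1$ gives
$$p_\tau=p_0+\tau e\,\partial_ap_0+\tau e(1-e)\,\partial_e\partial_ap_0. \tag{A.5}$$

Write $e_i=e(x_i)$ and $a_i=a(x_i)$. Take $w_i$ from Lemma A.4, and put $\delta=c_02^{-sL}$ for a small constant $c_0$. Let $\Lambda^0_\eta$, $\Lambda^\delta_\eta$ and $\widetilde\Lambda_\eta$ denote
$$\prod_{i=1}^mf(x_i)\,p_{\tau_i}(q_i,y_i;e_i,a_i)$$
with $\tau_i=0$, $\tau_i=\delta$ and $\tau_i=\delta w_i(x)$, respectively.

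*Step 3: a signed mixture.* We claim that each $\eta\in\Theta$ admits a countable representation
$$\widetilde\Lambda_\eta=\Lambda^0_\eta+\sum_{\eta'\in\Theta}M(\eta,\eta')\Lambda^0_{\eta'},\qquad\sum_{\eta'}|M(\eta,\eta')|\le\tfrac12. \tag{A.6}$$

Let $P=\prod_ip_0(q_i,y_i;e_i,a_i)$. Its derivatives with respect to the functions $e$ and $a$, in directions $A$ and $B$, are given by the operators $D^e_A=\sum_lA(x_l)\partial_{e_l}$ and $D^a_B=\sum_lB(x_l)\partial_{a_l}$. Represent $\Phi_i$ as in (A.4), and put $G_n=\prod_lg_{nl}(x_l)$. Lemma A.4 gives
$$w_i\,\partial_{e_i}\partial_{a_i}=\sum_nc_nG_n\,D^e_{A_n}D^a_{B_n},\qquad w_i\,\partial_{a_i}=\sum_nc_nG_nA_n(x_i)\,D^a_{B_n}.$$

Expand $\widetilde\Lambda_\eta$ using (A.5), with all coefficients written to the left of the derivatives, and substitute these identities. This writes $\widetilde\Lambda_\eta-\Lambda^0_\eta$ as a linear combination of terms $\prod_lg_l(x_l)\cdot\mathcal DP$. Here $|g_l|\le2$, and $\mathcal D$ is a product of at most $2m$ derivatives in directions of norm at most one. The absolute coefficients sum to $O(\delta2^{sL})=O(c_0)$.

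Both $\widetilde\Lambda_\eta-\Lambda^0_\eta$ and each $\mathcal DP$ are symmetric in the units. We may therefore replace $\prod_lg_l(x_l)$ by its symmetrization,
$$\frac1{m!}D^f_{g_1}\cdots D^f_{g_m}\prod_lf(x_l).$$
Each term becomes $1/m!$ times a mixed derivative of $\eta\mapsto\Lambda^0_\eta$ in bounded directions $\zeta_1,\dots,\zeta_k$, where $k\le3m$.

Consider the map
$$(r_0,\dots,r_k)\longmapsto\Lambda^0_{\eta_*+r_0(\eta-\eta_*)+\sum_lr_l\zeta_l}.$$
It is a polynomial of degree at most $3m$. Its mixed derivative in $r_1,\dots,r_k$ at $(1,0,\dots,0)$ is thus a fixed linear combination of its values on the grid $\{0,\epsilon,\dots,3m\epsilon\}^{k+1}$. For a small constant $\epsilon$, all grid points correspond to elements of $\Theta$. The total absolute weight is still $O(c_0)$, which proves (A.6) for small $c_0$.

*Step 4: two laws for the types.* Starting from $\eta_*$, repeated use of (A.6) generates a countable subset of $\Theta$. On it, define the row vectors
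$$\pi=\sum_{k\ge0}1_{\eta_*}|M|^k,\qquad\pi'=\pi+\pi M,$$
where $|M|$ is the entrywise absolute value. The mass of $\pi$ lies in $[1,2]$, and $\pi'\ge\pi-\pi|M|=1_{\eta_*}\ge0$. By (A.6),
$$\sum_\eta\pi(\eta)\widetilde\Lambda_\eta=\sum_\eta\pi'(\eta)\Lambda^0_\eta. \tag{A.7}$$

Summing (A.7) over $(q,y)$ and integrating over $x$ shows that $\sum\pi(\eta)(\int f)^m$ and $\sum\pi'(\eta)(\int f)^m$ have a common value $Z\asymp1$. Under the first hypothesis, let $\tau=\delta$ and draw the type $(f/\!\int\! f,e,a)$ with probability $\pi(\eta)(\int f)^m/Z$. Under the second, let $\tau=0$ and use $\pi'$ in place of $\pi$.

Both hypotheses satisfy Assumption RS. If $\alpha,\beta\ge1$, every $e$ and $a$ generated from $\eta_*$ is a polynomial of degree at most $m-1$.

*Step 5: testing.* By (A.7), the two densities for one enabling group are
$$Z^{-1}\sum_\eta\pi(\eta)\Lambda^\delta_\eta\qquad\text{and}\qquad Z^{-1}\sum_\eta\pi(\eta)\widetilde\Lambda_\eta.$$
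Both are bounded below by a positive constant. They differ by $O(\delta)$, and they agree wherever all $w_i$ equal one. Their chi-square divergence is therefore $O(\delta^22^{-dL})=O(c_0^22^{-(2s+d)L})$.

Choose $2^L\asymp J^{1/(2s+d)}$. For small $c_0$, the laws of the full sample have total variation distance at most $1/2$. Le Cam's inequality gives a lower bound of order $\delta\asymp J^{-s/(2s+d)}$. For $d=1$, the same argument applies with $\delta=c_0L^{-(m-2)}2^{-sL}$. ∎
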